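# The Query Complexity of Strongly Convex Generalized Nash Equilibrium Problems on a Fixed Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized Nash equilibrium problem (GNEP) in which the players share a fixed polytope $X$, each objective function is strongly convex in the player's own variable, and the partial gradients are $L$-Lipschitz continuous. No monotonicity is assumed. We attach to $X$ an integer $\kappa(X)$, obtained from the dimensions of the players' feasible sets. For every $X$ and every sufficiently large $L$, we show that finding an $\varepsilon$-equilibrium is equivalent to finding an approximate Brouwer fixed point in dimension exactly $\kappa(X)$. With constants depending on $X$ and $L$, the optimal deterministic number of gradient and best response queries is therefore $O(1)$ if $\kappa(X)=0$, $\Theta(\log(1/\varepsilon))$ if $\kappa(X)=1$, and $\Theta(\varepsilon^{1-\kappa(X)})$ otherwise. For rational $X$, the problem is solvable in polynomial time if $\kappa(X)\le 1$ and is PPAD-complete otherwise. The lower bound rests on a barrier construction that controls the equilibria on all faces of $X$ at once. We also show that normalized equilibria obey the same law with a second integer $\hat\kappa(X)\ge\kappa(X)$, and that one shared equality constraint can make the difference arbitrarily large.

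**Keywords.** Generalized Nash equilibrium problem, shared constraints, barrier function, query complexity, PPAD.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP) with shared constraints, the players' strategies must jointly belong to a common set $X$. A generalized Nash equilibrium (GNE) is a point of $X$ that no player can improve upon alone without leaving $X$. Such a game often has a continuum of GNEs spread over many faces of $X$. The normalized equilibria of Rosen [17], which solve a variational inequality over $X$, form a small part of this set. See [7] for a survey.

Several methods reach GNEs that are not normalized. Nabetani, Tseng and Fukushima [14] used parametrized variational inequalities. Kubota and Fukushima [12] treated shared linear equalities by combining a barrier with a regularized gap function, and proved that its stationary points solve the barrier game when a Jacobian is positive definite. Their argument uses the fact that, under shared equalities, no player can change his/her own contribution to the constraints. Thus shared constraints may confine the players to a small subset of $X$. This raises two questions. How much does such confinement help when positive definiteness is dropped? Can the constraints help in any other way?

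Existing complexity results do not answer these questions. Convergence rates such as those of Jordan, Lin and Zampetakis [11] assume monotonicity. Papadimitriou, Vlatakis-Gkaragkounis and Zampetakis [16] proved PPAD-completeness for concave games. Daskalakis, Skoulakis and Zampetakis [6] and Bernasconi, Castiglioni, Celli and Farina [3] proved hardness for min-max problems with coupled constraints. In these results the feasible set is chosen to suit the reduction. Anagnostides, Panageas and Yan [1] studied how complexity depends on the feasible set, for affine and quadratic variational inequalities over $\ell_p$ balls. To our knowledge, no classification of shared constraint sets by the difficulty of finding a GNE has been given.

In this paper, we give such a classification for all polytopes. Call a point of $X$ *balanced* if every player is in the relative interior of his/her own feasible set. At a balanced point, add the dimensions of these feasible sets and subtract the largest one. Let $\kappa(X)$ be the least value so obtained. We consider games whose objective functions are strongly convex in the players' own variables and have $L$-Lipschitz partial gradients. For $X$ fixed and $L$ large enough, we prove that finding an approximate GNE is equivalent to the Brouwer fixed point problem in dimension $\kappa(X)$. This determines the optimal number of queries up to factors depending on $X$ and $L$. It also gives a dichotomy between polynomial time and PPAD-completeness. We prove the same result for normalized equilibria with another index $\hat\kappa(X)$, which measures the computational price of requiring a normalized solution.

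The main difficulty is the lower bound for GNEs. An algorithm may return any GNE, on any face, so each of them must reveal a hidden fixed point. However, the set of players who are able to move changes from face to face. The usual imitation game [2, 13] stores a $k$-dimensional fixed point in two fixed groups of $k$ variables, and is unsuitable both for this reason and because it uses too many dimensions. We instead start from the game in which every player minimizes the logarithmic barrier of $X$. We cancel its restoring force along $k$ vector fields tangent to every face, and place the fixed point problem in these directions.

Our notation is as follows. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\operatorname{ri}A$ for the relative interior of a convex set $A$, and $\Pi_A$ for the projection onto $A$. The *direction space* of $A$ is the subspace parallel to its affine hull. For a vector or a matrix with $n$ rows, the superscript $\nu$ selects the rows of player $\nu$, and $-\nu$ selects the other rows.

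## 2 Generalized Nash Equilibrium Problem on a Polytope

Let there be $N\ge2$ players with variables $x^\nu\in\mathbb R^{n_\nu}$, and let $n:=\sum_\nu n_\nu$. We fix a nonempty bounded set

$$X:=\{x\in\mathbb R^n \mid s_i(x):=b_i-\langle a_i,x\rangle\ge0,\ i=1,\dots,m\}.$$

The list includes the individual constraints, and an equality is written as two inequalities. No constraint qualification is imposed. The partition of the variables is regarded as part of $X$. Put

$$Y^\nu:=\{x^{-\nu}\mid x\in X\},\qquad S^\nu(v):=\{z\in\mathbb R^{n_\nu}\mid (z,v)\in X\}\quad(v\in Y^\nu),$$

where $(z,v)$ is the point with $x^\nu=z$ and $x^{-\nu}=v$. Player $\nu$ solves

$$\underset{x^\nu}{\text{minimize}}\ \ \theta^\nu(x^\nu,x^{-\nu})\qquad\text{subject to}\ \ x^\nu\in S^\nu(x^{-\nu}). \tag{1}$$

We denote by $\mathcal G_L$ the class of games satisfying the following assumption.

**Assumption 2.1.** *Each $\theta^\nu:\mathbb R^n\to\mathbb R$ is differentiable and strongly convex with modulus $1$ in $x^\nu$, and $F:=(\nabla_{x^\nu}\theta^\nu)_{\nu=1}^N$ is $L$-Lipschitz continuous on $\mathbb R^n$.*

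Problem (1) then has a unique solution $\beta^\nu(x^{-\nu})$, the best response. A point $x\in X$ is an *$\varepsilon$-GNE* if

$$\|x^\nu-\beta^\nu(x^{-\nu})\|\le\varepsilon,\qquad \nu=1,\dots,N.$$

It is an *$\varepsilon$-normalized equilibrium* (with equal weights) if $\|x-\Pi_X(x-F(x))\|\le\varepsilon$.

We use two models of computation.

- In the *query model*, a deterministic algorithm knows $X$, $L$ and $\varepsilon$. A query at $x\in\mathbb R^n$ returns all $\theta^\nu(x)$ and $F(x)$ and, if $x\in X$, all $\beta^\nu(x^{-\nu})$. The query complexity is the worst-case number of queries of the best algorithm.
- In the *bit model*, $\varepsilon$ is given in binary, and the input mapping (here $F$) is given by a polynomial-time program that evaluates it to any prescribed number of bits. Conditions such as Assumption 2.1 are promises.

Our benchmark is the Brouwer problem in dimension $k\ge1$. Let $Q:=[-1,1]^k$. Call $g:Q\to\mathbb R^k$ *admissible* if it is $1$-Lipschitz continuous and $\eta+g(\eta)\in Q$ for all $\eta\in Q$. Problem $B_k$ asks for a point $\eta\in Q$ with $\|g(\eta)\|\le\varepsilon$, and a query is an evaluation of $g$. The choice of the Lipschitz constant is immaterial, since $g$ may be scaled down. The following facts are known; the case $k=1$ is bisection.

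**Theorem 2.1.** *Fix $k\ge1$.*

(a) *The query complexity of $B_k$ is $\Theta(\log(1/\varepsilon))$ for $k=1$ and $\Theta(\varepsilon^{1-k})$ for $k\ge2$* [4, 9].

(b) *In the bit model, $B_1$ is solvable in polynomial time, and $B_k$ is PPAD-complete for $k\ge2$* [5, 15].

## 3 The Index of a Polytope and the Main Results

For $x\in X$, define

$$I(x):=\{i\mid s_i(x)=0\},\qquad V^\nu(x):=\{d\in\mathbb R^{n_\nu}\mid\langle a_i^\nu,d\rangle=0,\ i\in I(x)\},$$

and put $V(x):=\prod_\nu V^\nu(x)$ and $V^{-\nu}(x):=\prod_{\nu'\ne\nu}V^{\nu'}(x)$. We have $x^\nu\in\operatorname{ri}S^\nu(x^{-\nu})$ if and only if the constraints in $I(x)$ are active throughout $S^\nu(x^{-\nu})$. In that case, $V^\nu(x)$ is the direction space of $S^\nu(x^{-\nu})$.

**Definition 3.1.** A point $x\in X$ is *balanced* if $x^\nu\in\operatorname{ri}S^\nu(x^{-\nu})$ for all $\nu$. The *index* and the *normalized index* of $X$ are

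$$\kappa(X):=\min_{x\text{ balanced}}\ \min_\nu\ \dim V^{-\nu}(x),\qquad \hat\kappa(X):=\min_\nu\ \dim Y^\nu.$$

Every $x\in\operatorname{ri}X$ is balanced and satisfies $\dim V^{-\nu}(x)\le\dim Y^\nu$. Hence $\kappa(X)$ is well defined and $\kappa(X)\le\hat\kappa(X)$.

**Theorem 3.1.** *For every nonempty polytope $X$ there is a constant $L_0$ such that, for every $L\ge L_0$, the query complexity of finding an $\varepsilon$-GNE of a game in $\mathcal G_L$ is*

$$\begin{cases}O(1)&\text{if }\kappa(X)=0,\\ \Theta(\log(1/\varepsilon))&\text{if }\kappa(X)=1,\\ \Theta(\varepsilon^{1-\kappa(X)})&\text{if }\kappa(X)\ge2\end{cases}$$

*as $\varepsilon\to0$. The implied constants depend on $X$ and $L$. The upper bounds hold for every $L$.*

**Theorem 3.2.** *The same statement holds for $\varepsilon$-normalized equilibria, with $\hat\kappa(X)$ in place of $\kappa(X)$.*

**Corollary 3.1.** *Fix a rational polytope $X$ and $L\ge L_0$. In the bit model, finding an $\varepsilon$-GNE of a game in $\mathcal G_L$ takes polynomial time if $\kappa(X)\le1$, and is PPAD-complete if $\kappa(X)\ge2$. The same holds for $\varepsilon$-normalized equilibria with $\hat\kappa(X)$.*

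The corollary limits what a merit function can achieve without a hypothesis such as the positive definiteness in [12, Theorem 5.4]. Let $\kappa(X)\ge2$. Suppose that, from each instance, one could construct in polynomial time a smooth function $f$, Lipschitz bounds for $f$ and $\nabla f$, and a tolerance $\varepsilon'$. Suppose further that $f$ and $\nabla f$ are polynomial-time computable, and that each $x\in X$ with $\|x-\Pi_X(x-\nabla f(x))\|\le\varepsilon'$ is an $\varepsilon$-GNE. Finding such a point is a problem in PLS [8], so this would imply $\mathrm{PPAD}\subseteq\mathrm{PLS}$.

We prove the upper bounds in Section 4 and the lower bounds in Sections 5–7.

## 4 Reformulation of GNEP as a Fixed Point Problem

The first lemma extends the invariance property in [12, Lemma 5.1] from shared equalities to arbitrary polytopes.

**Lemma 4.1.** *Let $\bar x$ be balanced and $P:=X\cap(\bar x+V(\bar x))$. If $x\in P$ and $z\in S^\nu(x^{-\nu})$, then $(z,x^{-\nu})\in P$.*

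*Proof.* Put $d:=z-x^\nu$. Since $I(\bar x)\subseteq I(x)$, we have $\langle a_i^\nu,d\rangle\le0$ for $i\in I(\bar x)$. Thus $\bar x^\nu+\alpha d\in S^\nu(\bar x^{-\nu})$ for small $\alpha>0$. The direction space of this set is $V^\nu(\bar x)$, so $d\in V^\nu(\bar x)$. ■

The next lemma is standard; see [19].

**Lemma 4.2.** *The mapping $(z,v)\mapsto\Pi_{S^\nu(v)}(z)$ is Lipschitz continuous on $\mathbb R^{n_\nu}\times Y^\nu$. For games in $\mathcal G_L$, $\beta^\nu$ is Lipschitz continuous with a constant depending only on $X$ and $L$.*

*Proof.* By the KKT conditions, the graph of the first mapping is a finite union of polyhedra. The mapping is single-valued on a convex domain, so it is piecewise affine and Lipschitz continuous. The point $\beta^\nu(v)$ is the fixed point of

$$z\mapsto\Pi_{S^\nu(v)}\big(z-L^{-2}F^\nu(z,v)\big). \tag{2}$$

This is a contraction with factor $(1-L^{-2})^{1/2}$, and it is Lipschitz continuous in $v$. ■

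**Theorem 4.1.** *Let $k:=\kappa(X)$, and consider games in $\mathcal G_L$. If $k=0$, one query yields an exact GNE. If $k\ge1$, finding an $\varepsilon$-GNE reduces to solving $B_k$ with accuracy $\varepsilon/K$, where $K$ depends only on $X$ and $L$, and each evaluation of $g$ costs two queries. The same holds for normalized equilibria with $k:=\hat\kappa(X)$.*

*Proof.* Renumber the players so that the relevant minimum in Definition 3.1 is attained at $\nu=N$. For $v\in Y^N$, put $x(v):=(\beta^N(v),v)$. In each case we construct a polytope $R\subseteq Y^N$ of dimension at most $k$ and a Lipschitz mapping $T:R\to R$.

(i) *GNEs.* Let $\bar x$ attain the minimum, let $P$ be as in Lemma 4.1, and let $R:=\{x^{-N}\mid x\in P\}$. For $v\in R$, Lemma 4.1 gives $x(v)\in P$. Replacing the block $\nu<N$ of $x(v)$ by the best response of player $\nu$ again gives a point of $P$. Average these $N-1$ points and delete block $N$. The result $T(v)$ lies in $R$, and

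$$T^\nu(v)-v^\nu=\frac{\beta^\nu(x(v)^{-\nu})-v^\nu}{N-1},\qquad\nu<N.$$

Hence $x(v)$ is an $\varepsilon$-GNE whenever $\|T(v)-v\|\le\varepsilon/(N-1)$.

(ii) *Normalized equilibria.* Let $R:=Y^N$. With $x:=x(v)$ and $z:=\Pi_X(x-F(x))$, put $T(v):=z^{-N}$. Then

$$z^N=\Pi_{S^N(T(v))}(x^N-F^N(x)),\qquad x^N=\Pi_{S^N(v)}(x^N-F^N(x)).$$

By Lemma 4.2, $\|x-z\|$ is at most a constant times $\|T(v)-v\|$.

In both cases, $T$ is Lipschitz continuous by Lemma 4.2 and is evaluated with two queries. If $k=0$, then $R$ is a single point $v$, and $x(v)$ is an exact solution. Otherwise, identify $R$ with a subset of $Q$ by a similarity, and put $g(\eta):=T(\Pi_R(\eta))-\eta$. A fixed positive multiple of $g$ is admissible. For $v:=\Pi_R(\eta)$, we have $\|T(v)-v\|\le\|g(\eta)\|$, because $\Pi_R$ is nonexpansive and fixes $T(v)$. ■

## 5 Lower Bound for Normalized Equilibria

We treat normalized equilibria first, since this case displays the basic mechanism. For $\delta>0$, let $\pi:=\Pi_{\delta Q}$. For an admissible $g$, define

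$$\hat g(\eta):=\delta\,g(\pi(\eta)/\delta),\qquad\eta\in\mathbb R^k.$$

This mapping is $1$-Lipschitz continuous, takes values in $2\delta Q$, and satisfies $\pi(\eta)+\hat g(\eta)\in\delta Q$. The last property gives $\langle\eta-\pi(\eta),\hat g(\eta)\rangle\le0$. Therefore

$$\|\eta-\pi(\eta)-\tau\hat g(\eta)\|\ge\tau\|\hat g(\eta)\|,\qquad\forall\eta\in\mathbb R^k,\ \tau>0. \tag{3}$$

**Theorem 5.1.** *Let $k:=\hat\kappa(X)\ge1$. There are constants $L_0,K_0,\delta>0$ and an affine mapping $y:\mathbb R^n\to\mathbb R^k$, depending only on $X$, with the following property. For each admissible $g$ there is a game in $\mathcal G_{L_0}$ such that a query can be answered with $N$ evaluations of $g$, and every $\varepsilon$-normalized equilibrium $x$ satisfies $\|g(\pi(y(x))/\delta)\|\le K_0\varepsilon$.*

*Proof.* On the direction space of $X$, the mapping $d\mapsto d^{-\nu}$ has rank $\dim Y^\nu\ge k$. Hence a generic $k$-dimensional subspace of this space has an orthonormal basis matrix $C$ for which every $C^{-\nu}$ is injective. It follows that $\sigma:=1-\max_\nu\|C^\nu\|^2\in(0,1]$. Choose $\bar x\in\operatorname{ri}X$ and $\delta>0$ with $\bar x+\delta CQ\subseteq X$, and put

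$$y(x):=C^\top(x-\bar x),\qquad e(x):=x-\bar x-Cy(x).$$

Let $J_\nu$ be a left inverse of $C^{-\nu}$. For $\tau\in(0,1]$, define $\lambda_\nu(x^{-\nu}):=\tau\hat g(J_\nu(x^{-\nu}-\bar x^{-\nu}))$ and

$$\sigma\theta^\nu(x):=\tfrac12\|e(x)\|^2+\tfrac12\|y(x)-\pi(y(x))\|^2-\langle C^\nu\lambda_\nu(x^{-\nu}),x^\nu\rangle.$$

The Hessian of the first term in $x^\nu$ is $I-C^\nu(C^\nu)^\top\succeq\sigma I$, and the second term is convex. So the game belongs to $\mathcal G_{L_0}$ with $L_0$ independent of $g$. The $N$ vectors $\lambda_\nu(x^{-\nu})$ determine the answer to a query at $x$.

Let $x$ be an $\varepsilon$-normalized equilibrium, and abbreviate $y:=y(x)$ and $e:=e(x)$. Put $\lambda:=\tau\hat g(y)$ and $x':=\bar x+C(\pi(y)+\lambda)\in X$. The two terms in

$$x-x'=e+C(y-\pi(y)-\lambda)$$

are orthogonal. By (3), $d:=\|x-x'\|\ge\max\{\|e\|,\|\lambda\|\}$. Since $J_\nu(x^{-\nu}-\bar x^{-\nu})=y+J_\nu e^{-\nu}$, we also have $\|\lambda_\nu(x^{-\nu})-\lambda\|\le\tau\|J_\nu\|d$. We may therefore fix $\tau$, depending only on $X$, so that

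$$\|\sigma F(x)-(x-x')\|\le d/2.$$

Let $z:=\Pi_X(x-F(x))$. The projection inequality gives $\langle F(x),z-x'\rangle\le\langle z-x,x'-z\rangle\le\varepsilon(d+\varepsilon)$. Consequently,

$$\tfrac12d^2\le\langle\sigma F(x),x-z\rangle+\langle\sigma F(x),z-x'\rangle\le\tfrac32d\varepsilon+\varepsilon(d+\varepsilon).$$

Thus $\|\lambda\|\le d\le6\varepsilon$, and we may take $K_0:=6/(\tau\delta)$. ■

This construction gives no control over GNEs that are not normalized. They may lie far from $\bar x$, at points where the players block one another. The next section provides a construction that takes all of $X$ into account.

## 6 A Barrier Construction on the Whole Polytope

In this section and the next, $k:=\kappa(X)\ge1$, and all constants depend only on $X$. For $x\in X$, the gradient and the Hessian of the logarithmic barrier of the inactive constraints are

$$E(x):=\sum_{i\notin I(x)}\frac{a_i}{s_i(x)},\qquad H(x):=\sum_{i\notin I(x)}\frac{a_ia_i^\top}{s_i(x)^2}.$$

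Since $X$ is bounded, the $a_i$ span $\mathbb R^n$ and the $s_i$ are bounded on $X$. Hence there is $h>0$ such that

$$\langle\xi,H(x)\xi\rangle\ge h\|\xi\|^2,\qquad\forall x\in X,\ \xi\in V(x). \tag{4}$$

For $v\in Y^\nu$ and $w\in\mathbb R^{n_\nu}$, let $c^\nu(v,w)$ minimize the barrier minus $\langle w,\cdot\rangle$ over $\operatorname{ri}S^\nu(v)$. It is the unique point $z$ with

$$z\in\operatorname{ri}S^\nu(v),\qquad E^\nu(z,v)-w\perp V^\nu(z,v). \tag{5}$$

The following lemma is close to known sensitivity results for analytic centers [10]. We give a proof because we need it also where the dimension of $S^\nu(v)$ drops.

**Lemma 6.1.** *The mapping $c^\nu$ is Lipschitz continuous on $Y^\nu\times\mathbb R^{n_\nu}$.*

*Proof.* First let $v,v'\in\operatorname{ri}Y^\nu$, and put $x:=(c^\nu(v,w),v)$ and $x':=(c^\nu(v',w'),v')$. Both $v$ and $v'$ are projections of points of $\operatorname{ri}X$. Hence $I(x)=I(x')=I_0$, the set of constraints active on all of $X$. Let $V_0:=V^\nu(x)$.

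On the direction space of $X$, the kernel of $d\mapsto d^{-\nu}$ is $V_0\times\{0\}$. We can therefore write $x-x'=(\xi,0)+e$, where $\xi\in V_0$ and $\|e\|$ is at most a constant times $\|v-v'\|$. If $V_0=\{0\}$, this is the required estimate. Otherwise, define an injective linear mapping $A$ on $V_0$, a vector $r$ and a diagonal matrix $\Omega$ by

$$Ad:=(\langle a_i^\nu,d\rangle)_{i\notin I_0},\qquad r:=(\langle a_i,e\rangle)_{i\notin I_0},\qquad\Omega:=\operatorname{diag}\Big(\frac1{s_i(x)s_i(x')}\Big)_{i\notin I_0}.$$

Subtracting the two instances of (5) gives $A^\top\Omega(A\xi+r)=\Pi_{V_0}(w-w')$, that is,

$$\xi=-(A^\top\Omega A)^{-1}A^\top\Omega r+(A^\top\Omega A)^{-1}\Pi_{V_0}(w-w').$$

For a fixed injective $A$, the matrices $(A^\top\Omega A)^{-1}A^\top\Omega$ are bounded uniformly over all positive diagonal $\Omega$ [18]. The matrix $(A^\top\Omega A)^{-1}$ is also bounded, since the diagonal entries of our $\Omega$ are bounded away from zero. This proves Lipschitz continuity on $\operatorname{ri}Y^\nu\times\mathbb R^{n_\nu}$.

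Now let $v\in Y^\nu$ be arbitrary, and take $v_j\in\operatorname{ri}Y^\nu$ with $v_j\to v$. The points $z_j:=c^\nu(v_j,w)$ converge to some $\bar z\in S^\nu(v)$. It suffices to show $\bar z=c^\nu(v,w)$. Take $z^\circ\in\operatorname{ri}S^\nu(v)$ and put $x^\circ:=(z^\circ,v)$. Since $V^\nu(x^\circ)\subseteq V_0$, condition (5) gives

$$\sum_{i\notin I(x^\circ)}\frac{\langle a_i^\nu,d\rangle}{s_i(z_j,v_j)}=\langle w,d\rangle,\qquad\forall d\in V^\nu(x^\circ). \tag{6}$$

For $d=z^\circ-\bar z$, the numerator is $s_i(\bar z,v)-s_i(x^\circ)$. A term with $s_i(\bar z,v)=0$ would tend to $-\infty$, while the terms with $s_i(\bar z,v)>0$ converge. So there is no term of the first kind, and $\bar z\in\operatorname{ri}S^\nu(v)$. Passing to the limit in (6) yields (5) for $\bar z$. ■

Define

$$\rho(x):=\max_\nu\|x^\nu-c^\nu(x^{-\nu},0)\|,\qquad U_t:=\{x\in X\mid\rho(x)\le t\},\qquad Z:=U_0.$$

The set $Z$ consists of the equilibria of the game in which each player minimizes the barrier. It contains the analytic center of $X$ and may meet many faces. By (5), every $x\in Z$ is balanced and satisfies $E(x)\perp V(x)$. By Lemma 6.1, the sets $U_t$ are compact. Hence every neighborhood of $Z$ contains $U_t$ for some $t>0$.

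We now replace the constant matrix $C$ of Section 5 by a variable one. Although $E$ and $H$ are unbounded and discontinuous on $X$, their products with this matrix are smooth.

**Lemma 6.2.** *There are continuously differentiable mappings $C,W:\mathbb R^n\to\mathbb R^{n\times k}$ and $y_1,\dots,y_N:\mathbb R^n\to\mathbb R^k$ with the following properties, where $y:=\sum_\nu y_\nu$.*

(a) *For $x\in X$, the columns of $C(x)$ lie in $V(x)$, and*
$$W(x)=H(x)C(x),\qquad y_\nu(x)=C^\nu(x)^\top E^\nu(x).$$

(b) *$C(x)^\top W(x)=I$ for all $x\in X$ in a neighborhood of $Z$.*

(c) *For $x\in Z$, every $C^{-\nu}(x)$ is injective, and the Jacobian of $y$ is $y'(x)=W(x)^\top$.*

*Proof.* For $J\subseteq\{1,\dots,m\}$, let $P_J$ be the orthogonal projection matrix onto $\prod_\nu\{d\in\mathbb R^{n_\nu}\mid\langle a_i^\nu,d\rangle=0,\ i\in J\}$. Define the polynomial matrix

$$D(x):=\sum_{J\subseteq\{1,\dots,m\}}\Big(\prod_{i\notin J}s_i(x)^3\Big)P_J.$$

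It is symmetric and block diagonal, with blocks $D_\nu(x)$.

Let $x\in X$. If $J\supseteq I(x)$, the coefficient of $P_J$ is positive at $x$ and the range of $P_J$ lies in $V(x)$, with equality for $J=I(x)$. For every other $J$, the coefficient and its gradient vanish at $x$. Therefore $D(x)$ is positive semidefinite with range $V(x)$, and each partial derivative of $D$ at $x$ has range in $V(x)$.

For a balanced $x$, the subspace $V^{-\nu}(x)$ has dimension at least $k$, and only finitely many such subspaces occur. So there is a rational $n\times k$ matrix $M$ such that $\Pi_{V^{-\nu}(x)}M^{-\nu}$ is injective for all balanced $x$ and all $\nu$. Indeed, each of these finitely many requirements excludes a proper algebraic set of matrices. Put $C_0(x):=D(x)M$. Then $C_0^{-\nu}(x)$ is injective for $x\in Z$.

If $i\in J$, the $\nu$th block of $P_J$ annihilates $a_i^\nu$. If $i\notin J$, then $s_i^3$ divides the coefficient of $P_J$. Hence there are polynomial mappings $q_{i\nu}:\mathbb R^n\to\mathbb R^k$ with

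$$C_0^\nu(x)^\top a_i^\nu=(M^\nu)^\top D_\nu(x)a_i^\nu=s_i(x)^3q_{i\nu}(x).$$

Put $q_i:=\sum_\nu q_{i\nu}$ and $\Gamma:=\sum_is_i^4q_iq_i^\top$. The matrix $\Gamma$ is positive semidefinite on $\mathbb R^n$ and equals $C_0^\top HC_0$ on $X$. By (4), it is positive definite on $Z$. Choose $\gamma>0$ with $\det\Gamma>\gamma$ on $Z$. Then

$$G:=\big(\Gamma+\max\{0,\gamma-\det\Gamma\}^2I\big)^{-1/2}$$

is well defined, invertible and continuously differentiable on $\mathbb R^n$. We set

$$C:=C_0G,\qquad W:=\sum_{i=1}^ms_i\,a_iq_i^\top G,\qquad y_\nu:=\sum_{i=1}^ms_i^2\,Gq_{i\nu}.$$

The terms with $i\in I(x)$ vanish at $x$, which gives (a). At points of $X$ where $\det\Gamma>\gamma$, we have $C^\top W=G\Gamma G=I$, which gives (b). The injectivity in (c) is inherited from $C_0$.

Finally, let $\bar x\in Z$. The terms of $y$ with $i\in I(\bar x)$ have zero derivative at $\bar x$. Near $\bar x$, the other terms sum to $C(x)^\top\sum_{i\notin I(\bar x)}a_i/s_i(x)$. Thus, for every $\xi\in\mathbb R^n$,

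$$y'(\bar x)\xi=(\partial_\xi C(\bar x))^\top E(\bar x)+C(\bar x)^\top H(\bar x)\xi.$$

The columns of $\partial_\xi C(\bar x)=(\partial_\xi D)MG+DM\,\partial_\xi G$ lie in $V(\bar x)$, which is orthogonal to $E(\bar x)$. So the first term vanishes, and $y'(\bar x)=W(\bar x)^\top$. ■

The next lemma shows that each player retains positive curvature after the curvature along the columns of $C$ is removed.

**Lemma 6.3.** *There are $t>0$ and $\sigma\in(0,h/2]$ such that, for all $x\in U_{2t}$, we have $C(x)^\top W(x)=I$ and*

$$\langle\xi,H(x)\xi\rangle-\|W(x)^\top\xi\|\,\|y'(x)\xi\|\ge2\sigma\|\xi\|^2 \tag{7}$$

*whenever $\xi\in V(x)$ and $\xi^{-\nu}=0$ for some $\nu$.*

*Proof.* By Lemma 6.2 and compactness, there are $\mu>0$ and a neighborhood of $Z$ in $X$ on which $C^\top HC=I$ and $\|C^{-\nu}\eta\|\ge\mu\|\eta\|$ for all $\nu$ and $\eta$. Let $x$ belong to it, let $\xi$ be as stated, and put $\eta:=W^\top\xi=C^\top H\xi$. Since $\xi-C\eta\in V(x)$, inequality (4) gives

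$$\langle\xi,H\xi\rangle-\|\eta\|^2=\langle\xi-C\eta,H(\xi-C\eta)\rangle\ge h\|\xi-C\eta\|^2.$$

From $\xi^{-\nu}=0$ we get $\|\xi-C\eta\|\ge\mu\|\eta\|$, and hence $\|\xi\|\le(1+\|C\|/\mu)\|\xi-C\eta\|$. As $C$ is bounded on $X$, there is a constant $\sigma\in(0,h/2]$ with

$$\langle\xi,H\xi\rangle-\|W^\top\xi\|^2\ge3\sigma\|\xi\|^2.$$

By Lemma 6.2(c), we may shrink the neighborhood so that $\|W\|\,\|y'-W^\top\|\le\sigma$ on it. Then (7) holds there. Choose $t$ so that it contains $U_{2t}$. ■

Let $\chi(x):=\min\{1,\max\{0,2-\rho(x)/t\}\}$. This Lipschitz function on $X$ equals $1$ on $U_t$ and vanishes outside $U_{2t}$. With $\pi=\Pi_{\delta Q}$ as before, define

$$u(x,\lambda):=\chi(x)W(x)\big(\pi(y(x))+\lambda\big),\qquad x\in X,\ \lambda\in2\delta Q.$$

The mapping $u$ is Lipschitz continuous, and $\|u\|=O(\delta)$ uniformly.

**Lemma 6.4.** *If $\delta>0$ is small enough, then for all $\nu$, $v\in Y^\nu$ and $\lambda\in2\delta Q$, the equation*

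$$z=c^\nu\big(v,u^\nu((z,v),\lambda)\big) \tag{8}$$

*has a unique solution $z=p^\nu(v,\lambda)$ in $S^\nu(v)$. The mapping $p^\nu$ is Lipschitz continuous, and $\|p^\nu(v,\lambda)-c^\nu(v,0)\|\le t/2$.*

*Proof.* A solution exists by Brouwer's theorem, and every solution lies in $\operatorname{ri}S^\nu(v)$. The last estimate holds for small $\delta$ by Lemma 6.1.

We claim that, for small $\delta$, the mapping $z\mapsto E^\nu(z,v)-u^\nu((z,v),\lambda)$ is strongly monotone on $\operatorname{ri}S^\nu(v)$ with modulus $\sigma$. Take $z,z'\in\operatorname{ri}S^\nu(v)$, and put $\xi:=(z'-z,0)$ and $x_\alpha:=(z,v)+\alpha\xi$ for $\alpha\in[0,1]$. The active set is constant along this segment, and $\xi\in V(x_\alpha)$. The function

$$\psi(\alpha):=\langle E(x_\alpha)-u(x_\alpha,\lambda),\xi\rangle$$

is Lipschitz continuous. Since $\pi$ is nonexpansive and $\|\pi(y)+\lambda\|\le3\sqrt k\,\delta$, the product rule gives, for almost all $\alpha$,

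$$\psi'(\alpha)\ge\langle\xi,H(x_\alpha)\xi\rangle-\chi(x_\alpha)\|W(x_\alpha)^\top\xi\|\,\|y'(x_\alpha)\xi\|-3\sqrt k\,\delta K_1\|\xi\|^2.$$

Here $K_1$ is a Lipschitz constant of $\chi W$ on $X$, which does not depend on $\delta$. The first two terms sum to at least $2\sigma\|\xi\|^2$, by (7) if $x_\alpha\in U_{2t}$ and by (4) otherwise. Choose $\delta$ with $3\sqrt k\,\delta K_1\le\sigma$. Integration proves the claim, and uniqueness follows from (5).

For Lipschitz continuity, put

$$z:=p^\nu(v,\lambda),\quad z':=p^\nu(v',\lambda'),\quad w:=u^\nu((z,v),\lambda),\quad\tilde z:=c^\nu(v',w).$$

Since $z=c^\nu(v,w)$, Lemma 6.1 gives $\|\tilde z-z\|=O(\|v-v'\|)$. Apply the claim to $\tilde z,z'\in\operatorname{ri}S^\nu(v')$ with the parameter $\lambda'$, and use (5) at both points. We obtain

$$\sigma\|\tilde z-z'\|\le\|w-u^\nu((\tilde z,v'),\lambda')\|=O(\|v-v'\|+\|\lambda-\lambda'\|).$$

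The triangle inequality completes the proof. ■

## 7 Lower Bound for Generalized Nash Equilibria

Fix $t$, $\delta$, $y$ and $p^\nu$ as in Section 6. None of them depends on the instance of $B_k$.

**Theorem 7.1.** *Let $k:=\kappa(X)\ge1$. There are constants $L_0$ and $K_0$, depending only on $X$, with the following property. For each admissible $g$ there is a game in $\mathcal G_{L_0}$ such that a query can be answered with $N$ evaluations of $g$, and every $\varepsilon$-GNE $x$ with $\varepsilon\le t/2$ satisfies*

$$\|g(\pi(y(x))/\delta)\|\le K_0\varepsilon.$$

*Proof.* Let $\tau\in(0,1]$ be a constant to be chosen below. For $v\in Y^\nu$, put

$$\lambda_\nu(v):=\tau\hat g\big(y(p^\nu(v,0),v)\big)\in2\delta Q,\qquad\beta^\nu(v):=p^\nu(v,\lambda_\nu(v)).$$

Define the game by

$$\theta^\nu(x):=\tfrac12\big\|x^\nu-\beta^\nu(\Pi_{Y^\nu}(x^{-\nu}))\big\|^2.$$

Since $\beta^\nu(v)\in S^\nu(v)$, this point is indeed the best response to $v$. By Lemma 6.4, the game belongs to $\mathcal G_{L_0}$ with $L_0$ independent of $g$ and $\tau$. A query requires one evaluation of $g$ for each player.

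Let $x$ be an $\varepsilon$-GNE with $\varepsilon\le t/2$. By Lemma 6.4, $\rho(x)\le t$. Hence $\chi(x)=1$ and $C(x)^\top W(x)=I$. Write

$$\lambda:=\tau\hat g(y(x)),\qquad\lambda_\nu:=\lambda_\nu(x^{-\nu}),\qquad\Delta:=\max_\nu\|\lambda_\nu-\lambda\|.$$

Below, $K\ge1$ is a sufficiently large constant independent of $g$, $\tau$, $\varepsilon$ and $x$.

Let $x_{(\nu)}:=(\beta^\nu(x^{-\nu}),x^{-\nu})$, so that $\|x_{(\nu)}-x\|\le\varepsilon$. By (5) and (8), the vector $E^\nu(x_{(\nu)})-u^\nu(x_{(\nu)},\lambda_\nu)$ is orthogonal to $V^\nu(x_{(\nu)})$. Multiplying it by $C^\nu(x_{(\nu)})^\top$ and using Lemma 6.2(a), we get

$$y_\nu(x_{(\nu)})=C^\nu(x_{(\nu)})^\top u^\nu(x_{(\nu)},\lambda_\nu).$$

Both sides are Lipschitz functions on $X\times2\delta Q$, regardless of the faces containing the points involved. Replacing $(x_{(\nu)},\lambda_\nu)$ by $(x,\lambda)$ and summing over $\nu$ therefore gives

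$$\|y(x)-C(x)^\top u(x,\lambda)\|\le K(\varepsilon+\Delta).$$

Now $C(x)^\top u(x,\lambda)=\pi(y(x))+\lambda$. By (3),

$$\|\lambda\|\le K(\varepsilon+\Delta). \tag{9}$$

On the other hand, the Lipschitz continuity of $\hat g$, $y$ and $p^\nu$ gives

$$\|\lambda_\nu-\lambda\|\le\tau\big\|y(p^\nu(x^{-\nu},0),x^{-\nu})-y(x)\big\|\le\tau K(\varepsilon+\|\lambda_\nu\|).$$

Since $\|\lambda_\nu\|\le\|\lambda\|+\Delta$, combining this with (9) yields

$$\Delta\le\tau K(1+K)(\varepsilon+\Delta).$$

Fix $\tau\le1/(2K(1+K))$. Then $\Delta\le\varepsilon$, and (9) gives $\|\lambda\|\le2K\varepsilon$. We may take $K_0:=2K/(\tau\delta)$. ■

*Proof of Theorems 3.1 and 3.2.* The upper bounds follow from Theorems 4.1 and 2.1(a). For the lower bounds, let the relevant index be $k\ge1$, and note that $\mathcal G_{L_0}\subseteq\mathcal G_L$. By Theorem 7.1 or 5.1, for small $\varepsilon$, an algorithm using $q$ queries yields an algorithm that solves $B_k$ with accuracy $K_0\varepsilon$ using $Nq$ evaluations. Theorem 2.1(a) applies again. ■

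*Proof of Corollary 3.1.* By Theorem 2.1(b), it suffices to check that the reductions take polynomial time.

In Theorem 4.1, best responses can be evaluated to any number of bits by iterating the contraction (2). An approximation of the output is made feasible by projection onto $X$. This affects the accuracy only by a constant multiple of the approximation error, because both residuals are Lipschitz continuous on $X$.

In Theorems 5.1 and 7.1, all constants can be chosen algebraic. The mapping $F$ and the decoding mapping are then composed of $g$ and fixed Lipschitz mappings that are semialgebraic over $\mathbb Q$. Each coordinate of such a fixed mapping can be evaluated in polynomial time by bisection, using a fixed quantifier-free formula for the condition that it is at most a given number. Lipschitz continuity controls the accumulated error. ■

## 8 Examples

In this section, we compute the indices of some constraint sets. The resulting bounds refer to the worst case over $\mathcal G_L$ with $L\ge L_0$.

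**Example 1.** Consider a bounded set of the form $X=\{x\mid x\ge\ell,\ Ax\le b\}$, where $A\ge0$ has $l$ rows and $A\ell<b$.

If row $i$ is active at $x$, some coordinate $j$ has $A_{ij}>0$ and $x_j>\ell_j$. Its owner can make the row inactive by decreasing $x_j$, so $x$ is not balanced. If no row is active, any active lower bound can be left by increasing that coordinate. Thus only interior points are balanced, and

$$\kappa(X)=\hat\kappa(X)=n-\max_\nu n_\nu.$$

This covers ordinary Nash games on boxes. It also covers the feasible sets of the three test problems in [12]. Those of Harker's example, the river basin game and the ten-player switching model have indices $1$, $2$ and $9$. Their query complexities are $\Theta(\log(1/\varepsilon))$, $\Theta(\varepsilon^{-1})$ and $\Theta(\varepsilon^{-8})$.

**Example 2.** Take $\ell=0$ in Example 1, and let $A_\nu$ consist of the columns of player $\nu$. Following [12, Section 7], give each player a slack vector $z^\nu\in\mathbb R^l$:

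$$\check X:=\Big\{(x,z)\ge0\ \Big|\ \sum_\nu(A_\nu x^\nu+z^\nu)=b\Big\}.$$

No player can change the vector $A_\nu x^\nu+z^\nu$. Since $A$ has no zero column, a player for whom this vector vanishes has only one feasible strategy. Assigning all of $b$ to one player gives

$$\kappa(\check X)=0,\qquad\text{whereas}\qquad\hat\kappa(\check X)=n-\max_\nu n_\nu+(N-1)l.$$

So the difficulty of the original game lies entirely in the additional condition on the slack variables in [12, Theorem 7.1].

**Example 3.** Let $w_1,\dots,w_r$ and $b$ be positive integers with $r\ge2$ and $b<\sum_\nu w_\nu$. Player $\nu\le r$ chooses a point of the triangle with vertices $(0,0)$, $(w_\nu,0)$ and $(w_\nu/2,1)$. Two further players each choose a point of $[0,1]$. The only shared constraint is

$$\sum_{\nu=1}^rx_1^\nu=b.$$

The feasible set of player $\nu\le r$ is a point if $x_1^\nu\in\{0,w_\nu\}$, and a segment otherwise. Every feasible choice of the first coordinates extends to a balanced point. Filling the intervals $[0,w_\nu]$ one after another leaves at most one of these $r$ players with a segment. Therefore

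$$\kappa(X)=\begin{cases}1&\text{if some subset of the }w_\nu\text{ sums to }b,\\2&\text{otherwise.}\end{cases}$$

On the other hand, $\dim X=2r+1$, and all the players' feasible sets are segments at a point of $\operatorname{ri}X$. Hence $\hat\kappa(X)=2r$.

An $\varepsilon$-GNE thus costs $O(\varepsilon^{-1})$ queries, while an $\varepsilon$-normalized equilibrium costs $\Theta(\varepsilon^{1-2r})$. Moreover, by the NP-hardness of the subset sum problem, it is NP-hard to decide on which side of the dichotomy for GNEs in Corollary 3.1 a given polytope lies, even with one shared equality.

## 9 Conclusion

For every fixed polytope and all sufficiently large $L$, we have determined the query complexity of the GNEP under Assumption 2.1, and obtained a dichotomy in the bit model for rational polytopes. An optimal method confines the players to an invariant slice through a suitable balanced point, eliminates one player by best response, and solves the remaining fixed point problem. The barrier construction shows that no other use of the constraints improves the order of the number of queries.

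Our constants depend on $X$, so the results do not describe families of polytopes of growing dimension. When $\kappa(X)<\hat\kappa(X)$, the equilibria that are cheap to compute may also divide the shared resources very unevenly. The corresponding classifications for nonpolyhedral sets and for constraints that are not shared are not addressed here.

## References

[1] Anagnostides, I., Panageas, I., Yan, J.: On the role of geometry in solving variational inequalities, arXiv:2611.04151 (2026).

[2] Babichenko, Y.: Query complexity of approximate Nash equilibria, Journal of the ACM **63**, Article 36 (2016).

[3] Bernasconi, M., Castiglioni, M., Celli, A., Farina, G.: Improved hardness results for min-max optimization with coupled constraints, arXiv:2411.03248.

[4] Chen, X., Deng, X.: Matching algorithmic bounds for finding a Brouwer fixed point, Journal of the ACM **55**, Article 13 (2008).

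[5] Chen, X., Deng, X.: On the complexity of 2D discrete fixed point problem, Theoretical Computer Science **410**, 4448–4456 (2009).

[6] Daskalakis, C., Skoulakis, S., Zampetakis, M.: The complexity of constrained min-max optimization, Proceedings of the 53rd ACM Symposium on Theory of Computing, 1466–1478 (2021).

[7] Facchinei, F., Kanzow, C.: Generalized Nash equilibrium problems, 4OR **5**, 173–210 (2007).

[8] Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of gradient descent: CLS = PPAD ∩ PLS, Journal of the ACM **70**, Article 7 (2023).

[9] Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A.: Exponential lower bounds for finding Brouwer fixed points, Journal of Complexity **5**, 379–416 (1989).

[10] Holder, A.G., Sturm, J.F., Zhang, S.: Marginal and parametric analysis of the central optimal solution, INFOR **39**, 394–415 (2001).

[11] Jordan, M.I., Lin, T., Zampetakis, M.: First-order algorithms for nonlinear generalized Nash equilibrium problems, Journal of Machine Learning Research **24** (2023).

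[12] Kubota, K., Fukushima, M.: A gap function approach to the generalized Nash equilibrium problem, Technical Report 2009-009, Department of Applied Mathematics and Physics, Kyoto University (2009).

[13] McLennan, A., Tourky, R.: From imitation games to Kakutani, manuscript (2005).

[14] Nabetani, K., Tseng, P., Fukushima, M.: Parametrized variational inequality approaches to generalized Nash equilibrium problems with shared constraints, Computational Optimization and Applications **48**, 423–452 (2011).

[15] Papadimitriou, C.H.: On the complexity of the parity argument and other inefficient proofs of existence, Journal of Computer and System Sciences **48**, 498–532 (1994).

[16] Papadimitriou, C.H., Vlatakis-Gkaragkounis, E.V., Zampetakis, M.: The computational complexity of multi-player concave games and Kakutani fixed points, Proceedings of the 24th ACM Conference on Economics and Computation (2023).

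[17] Rosen, J.B.: Existence and uniqueness of equilibrium points for concave N-person games, Econometrica **33**, 520–534 (1965).

[18] Stewart, G.W.: On scaled projections and pseudoinverses, Linear Algebra and its Applications **112**, 189–193 (1989).

[19] Yen, N.D.: Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint, Mathematics of Operations Research **20**, 695–708 (1995).
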